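# Minimax Analysis of Collaborative Recommendation with Incomplete Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system must predict one rating of a new user from the $m$ ratings that this user has supplied. In its database, user $i$ has rated only $r_i$ randomly chosen items out of $d$. Nearest neighbor theory relies on the users who have rated the same $m$ items, and in a large catalog there may be none. We determine what all the users are worth, without any low rank or latent variable assumption. When the item of interest is rated throughout the database, we obtain the minimax risk for all values of $n,d,r_1,\dots,r_n$. The result is sharp up to constants for a finite rating scale, and up to a logarithm of the rate for Lipschitz regression functions. The rate is a staircase of $2m-1$ regimes with two alternating exponents, and only the last regime is governed by the number of complete cases. We also find the exact gain provided by a large body of users who have not rated the item of interest.

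## 1 Introduction

Collaborative recommendation predicts the tastes of one person from the ratings of many others. It differs from ordinary regression in that these people have rated different items. If a new user supplies $m$ ratings and each of $n$ database users has rated a fraction $p$ of the catalog, then only about $np^m$ of them have rated the same $m$ items. This number can be far below 1 in a very large database.

Biau, Cadre and Rouvière [3] formulated the problem as nonparametric regression with randomly masked covariates. They proved consistency and rates of convergence for the cosine-type nearest neighbor estimate. In their analysis the catalog is fixed, every user eventually rates all of it, and the regression function is homogeneous. The estimate ends up using only those who have rated all the items of the new user. This leaves open how much can be learned from everybody else.

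Most theory for sparse databases assumes some structure, such as low rank (Candès and Recht [8]), a few user types (Bresler et al. [6]) or latent variables (Li et al. [12]). Li, Rabani, Schulman and Swamy [11] treat general mixtures supported on a subspace of low dimension. In regression with missing covariates, Ayme et al. [1] fit one linear predictor per pattern. Sell et al. [17] and Ma et al. [14] obtain nonparametric minimax rates under assumptions that tie the patterns together, and Biau [2] links subsets of items through a smoothness condition. Risebrow and Berrett [16] study unlabeled incomplete observations in the linear model. Closest to our bounds are those for matrices and tensors of bounded max-norm (Cai and Zhou [7], Ghadermarzy et al. [9]). There, $n$ independent noisy entries give a squared error of order $\sqrt{d/n}$. This is the analog of our second regime when each user gives a bounded number of ratings.

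We assume no link between the patterns, except that they are marginals of one population. We show that, at accuracy $\varepsilon$, a user who has rated the item of interest and $r=pd$ other items is worth
$$
v(r,\varepsilon)=\begin{cases}\min(p^l,\ \varepsilon^2p\,r^l)&\text{if } d^{\,l-1}\le\varepsilon^{-2}<d^{\,l},\quad 1\le l<m,\\ p^m&\text{if }\varepsilon^{-2}\ge d^{\,m-1}\end{cases}
$$
complete observations, and that these worths add up over users. To our knowledge, this characterization is new.

The upper bound uses a composite likelihood (Lindsay [13]), the convexity argument for likelihoods (van de Geer [18]) and a Hoeffding decomposition. Its key step is a series expansion of the logarithm, in the spirit of Maurey's sampling method. The lower bound combines hypercontractivity (O'Donnell [15]) with the duality behind the inequalities of Littlewood and Bohnenblust–Hille (Blei [4]).

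Section 2 presents the model and the estimate, and section 3 the worth of a user. The main theorem is proved in section 4. Section 5 deals with users who have not rated the item of interest, and with consistency. Three technical lemmas are proved in section 6.

## 2 A model for recommendation in a large catalog

### 2.1 Ratings matrix and new user

There are $d$ items and one further item of interest. We write $[d]=\{1,\dots,d\}$ and fix an integer $m$ with $2\le m\le d$. The preferences of the new user form a random pair $(\mathbf X,Y)\in[0,1]^d\times[0,1]$. We observe a uniformly random subset $M\subset[d]$ of size $m$, and the ratings $\mathbf X_M$.

Database users are independent copies $(\mathbf X_i,Y_i)$, $i\in[n]$, of $(\mathbf X,Y)$. User $i$ reveals the coordinates of $\mathbf X_i$ in a uniformly random subset $M_i\subset[d]$ of size $r_i$, where $m\le r_i\le d$. We set $p_i=r_i/d$. The masks are independent of each other and of the ratings. The rating $Y_i$ is observed for $i$ in a non-empty set $\mathcal R_n\subset[n]$.

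The numbers $r_i$ and the set $\mathcal R_n$ are arbitrary and deterministic. Thus we study the sequential model of [3] at time $n$, with masks invariant under permutations of the items, conditionally on their sizes and on $\mathcal R_n$.

### 2.2 The statistical problem

The regression function is $\eta(S,\mathbf x)=\mathbb E[Y\mid\mathbf X_S=\mathbf x]$, for $|S|=m$. We consider two classes $\mathcal P_\kappa$ of distributions, indexed by $\kappa\in\{0,m\}$.

- In $\mathcal P_0$, every $X_j$ belongs to a given scale of $q_0\ge2$ points of $[0,1]$, including 0 and 1. Nothing else is assumed.
- In $\mathcal P_m$, every $\eta(S,\cdot)$ has a version that is 1-Lipschitz for the supremum norm. The distribution of $\mathbf X$ is arbitrary.

We do not impose the homogeneity condition of [3]. The minimax risk is
$$
R_n^\star=\inf_{\eta_n}\ \sup_{\mathcal P_\kappa}\ \mathbb E\,\big|\eta_n(M,\mathbf X_M)-\eta(M,\mathbf X_M)\big|,
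$$
where the infimum is over all, possibly randomized, estimates built from the database. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $q_0$.

### 2.3 The estimate

Fix an accuracy $\varepsilon\in(0,1]$. If $\kappa=0$, let $q=q_0$ and let $\bar X_j\in[q]$ be the level of $X_j$. If $\kappa=m$, cut $[0,1]$ into $q=\lceil1/\varepsilon\rceil$ equal intervals and let $\bar X_j$ be the index of the one containing $X_j$. In both cases $q^m\le C\varepsilon^{-\kappa}$. Let $B$ be a Bernoulli variable with parameter $Y$, drawn conditionally on $(\mathbf X,Y)$, and define $B_i$ likewise.

We use the following notation. A variable $Z$ has distribution $P$ on a finite set $\mathcal Z$. For each $J=(j_1,\dots,j_k)\in[d]^k$, a map $z\mapsto z_J$ sends $\mathcal Z$ to a set of $L$ cells. Only two cases will occur:

(a) $k=m$, $\ Z=(\bar{\mathbf X},B)$, $\ Z_J=(\bar X_{j_1},\dots,\bar X_{j_m},B)$ and $L=2q^m$;

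(b) $k=2m$, $\ Z=\bar{\mathbf X}$, $\ Z_J=(\bar X_{j_1},\dots,\bar X_{j_{2m}})$ and $L=q^{2m}$.

In both, $\Lambda:=\log(2|\mathcal Z|)\le Cd\log(2q)$. The *table* of a distribution $Q$ on $\mathcal Z$ is the array $Q(J,b)=Q\{z:z_J=b\}$. For arrays $f$ and $h$, put
$$
\langle f,h\rangle=d^{-k}\sum_{J}\sum_b f(J,b)h(J,b),\qquad \|f\|_1=\langle|f|,1\rangle,\qquad\|f\|_2^2=\langle f,f\rangle .
$$

For a user with $r_i\ge k$, let $g_i=\lfloor r_i/k\rfloor\ge r_i/(2k)$. Draw $k$ independent uniform subsets of $[d]$ of size $g_i$, and send their union into $M_i$ by a uniformly random injection. Since $M_i$ is uniform, so is this injection as a map into $[d]$. The images $G_{i1},\dots,G_{ik}$ are therefore independent uniform subsets of $[d]$ of size $g_i$, and they all lie in $M_i$. Define the centered variables
$$
\zeta_{it}(j)=\frac d{g_i}\mathbf 1_{\{j\in G_{it}\}}-1,
$$
and put $\zeta_{iA}(J)=\prod_{t\in A}\zeta_{it}(j_t)$ for $A\subset[k]$. Given weights $w_i\ge0$ with sum 1, the empirical table is
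$$
\widehat P(J,b)=\sum_iw_i\mathbf 1_{\{(Z_i)_J=b\}}\prod_{t=1}^k\big(1+\zeta_{it}(j_t)\big)=\sum_iw_i\mathbf 1_{\{(Z_i)_J=b\}}\sum_{A\subset[k]}\zeta_{iA}(J).\tag{2.1}
$$
In case (a) the weights are supported on $\mathcal R_n$, and in case (b) on users with $r_i\ge2m$. Then $\widehat P$ is observable and nonnegative, and its mean is the table of $P$. With $\tau=1/L$, our estimate of $P$ is
$$
\widehat Q\in\operatorname*{arg\,max}_{Q}\ \big\langle\widehat P+\tau,\ \log(Q+\tau)\big\rangle,\tag{2.2}
$$
where $Q$ ranges over all distributions on $\mathcal Z$.

In case (a), any array $\widehat T$ yields a regression estimate. Given $(S,\mathbf x)$, let $J$ list $S$ in increasing order and let $\widehat t_y$ be the positive part of $\widehat T(J,(\bar{\mathbf x},y))$. Put $\eta_n(S,\mathbf x)=\widehat t_1/(\widehat t_0+\widehat t_1)$, with $0/0=0$.

**Fact 2.1.** *On $\mathcal P_\kappa$, the risk of this estimate is at most $\varepsilon+m^m\,\mathbb E\|\widehat T-P\|_1$.*

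Indeed, let $t_y=P(J,(\bar{\mathbf x},y))$. On a cell of positive probability, $\bar\eta=t_1/(t_0+t_1)$ is within $\varepsilon$ of $\eta$. Since $\eta_n\widehat t_0=(1-\eta_n)\widehat t_1$,
$$
(t_0+t_1)|\eta_n-\bar\eta|=|\eta_nt_0-(1-\eta_n)t_1|\le|\widehat t_0-t_0|+|\widehat t_1-t_1|.
$$
It remains to sum over the cells, average over $S$, and use $\binom dm\ge(d/m)^m$.

## 3 The worth of a user

For $\varepsilon\in(0,1]$ and $t\ge1$, let $K_t=\min\{d,\max(1,\varepsilon^{-2}d^{1-t})\}$. This splits $\varepsilon^{-2}$ greedily into factors of size at most $d$, so that $K_1\cdots K_k=\min(\varepsilon^{-2},d^k)$. Define
$$
\phi_k(r,\varepsilon)=\prod_{t=1}^k\min\Big(1,\frac r{K_t}\Big),\qquad v(r,\varepsilon)=\frac rd\,\phi_{m-1}(r,\varepsilon).
$$
The function $\phi_k$ is continuous and nondecreasing in $\varepsilon$, and $\varepsilon^2\le\phi_k\le1$. The next fact follows from the definition. It shows that $v$ is the function of the introduction.

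**Fact 3.1.** *Let $p=r/d$ and $d^{\,l-1}\le\varepsilon^{-2}<d^{\,l}$. Then $\phi_k(r,\varepsilon)=\min(p^{l-1},\varepsilon^2r^l)$ if $l\le k$, and $\phi_k(r,\varepsilon)=p^k$ if $l>k$.*

The formula has a simple interpretation. By Bessel's inequality, a rating can have correlation $\varepsilon$ with at most $\varepsilon^{-2}$ orthonormal functions of the other ratings. In the least favorable population, these functions are products of $m-1$ tastes, the $t$-th chosen among $K_t$ independent ones. A user informs us about one such correlation by rating the item, which has probability $r/d$, and by revealing the $m-1$ tastes, which has probability about $\phi_{m-1}$.

We introduce two effective sample sizes,
$$
N(\varepsilon)=\sum_{i=1}^nv(r_i,\varepsilon)\qquad\text{and}\qquad N^\circ(\varepsilon)=\sum_{i\in\mathcal R_n}\phi_m(r_i,\varepsilon).
$$
With complete data, accuracy $\varepsilon$ requires about $\varepsilon^{-\kappa-2}$ observations. Accordingly, let
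$$
\varepsilon_n=\max\{\varepsilon\in(0,1]:\varepsilon^{\kappa+2}N(\varepsilon)\le1\},
$$
and define $\varepsilon_n^\circ$ in the same way from $N^\circ$.

## 4 Rates of convergence

Put $\ell_n=1$ if $\kappa=0$, and $\ell_n=\{\log(e/\varepsilon_n)\}^{1/(m+2)}$ if $\kappa=m$. Our main result is the following.

**Theorem 4.1.** *Suppose that $\mathcal R_n=[n]$. Then, for all $n$, $d$ and $r_1,\dots,r_n$,*
$$
c\,\varepsilon_n\le R_n^\star\le C\,\ell_n\,\varepsilon_n .
$$
*The lower bound holds for every $\mathcal R_n$.*

Call an estimate *local* if, for each $S$, the function $\eta_n(S,\cdot)$ uses only the masks and the ratings of the items in $S$ and of the item of interest. The estimate of [3] is local. So is every rule that averages the $Y_i$ with weights computed from the corated items.

**Theorem 4.2.** *The maximal risk over $\mathcal P_\kappa$ of any local estimate is at least*
$$
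c\,\min\Big\{1,\Big(\sum_{i\in\mathcal R_n}p_i^m\Big)^{-1/(\kappa+2)}\Big\}.
$$

Thus no choice of similarity on the corated items makes a user worth more than $p^m$, whereas the true worth can be as large as $p$. Two examples show the size of the difference.

**Example 4.1.** Let $\mathcal R_n=[n]$ and $r_i=r=pd$ for all $i$. As $n$ grows, $\varepsilon_n$ passes through the $2m-1$ regimes below.

| Range of $\varepsilon_n^{-2}$ | Worth of a user | Rate $\varepsilon_n$ |
|---|---|---|
| $(1,\ r]$ | $p$ | $(np)^{-1/(\kappa+2)}$ |
| $[r,\ d]$ | $\varepsilon^2pr$ | $(npr)^{-1/(\kappa+4)}$ |
| $[d,\ rd]$ | $p^2$ | $(np^2)^{-1/(\kappa+2)}$ |
| $[rd,\ d^2]$ | $\varepsilon^2pr^2$ | $(npr^2)^{-1/(\kappa+4)}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $[rd^{m-2},\ d^{m-1}]$ | $\varepsilon^2pr^{m-1}$ | $(npr^{m-1})^{-1/(\kappa+4)}$ |
| $[d^{m-1},\ \infty)$ | $p^m$ | $(np^m)^{-1/(\kappa+2)}$ |

An asymptotic analysis with $d$ fixed sees only the last line, which starts at accuracy $d^{-(m-1)/2}$.

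**Example 4.2.** Consider the sequential protocol of [3, section 5], in which each user rates one more item at each time step. Then $r_i=\min(d,m+n-i)$. Let $\mathcal R_n=[n]$ and $\sqrt d\le n\le d$. For $\varepsilon\ge n^{-1/2}$ we have $N(\varepsilon)\asymp n^2/d$, so that
$$
\varepsilon_n\asymp(d/n^2)^{1/(\kappa+2)}.
$$
The minimax risk tends to 0 as soon as $n/\sqrt d\to\infty$. A local estimate needs $n/d^{m/(m+1)}\to\infty$.

The upper bound rests on the next proposition, which holds in both cases (a) and (b).

**Proposition 4.1.** *Let $1\le l\le k$, $\ \alpha=\sum_iw_i^2r_i^{-l-1}$ and $\beta=\max_iw_i/r_i$. The estimate (2.2) satisfies*
$$
\mathbb E\big[\|\widehat Q-P\|_1^2+\|\widehat Q-P\|_2^2\big]\le C\Big\{L\sum_i\frac{w_i^2}{p_i^l}+\mathbf 1_{\{l<k\}}\big(\sqrt{L\Lambda\alpha}+L\Lambda\beta\big)\Big\}.
$$

**Proof of Proposition 4.1.** Put
$$
\bar Q=\frac{\widehat Q+P}2,\qquad f=\log\frac{\bar Q+\tau}{P+\tau},\qquad D=-\langle P+\tau,f\rangle .
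$$
The criterion in (2.2) is concave, so it is at least as large at $\bar Q$ as at $P$. This means that
$$
D\le\langle\widehat P-P,f\rangle.\tag{4.1}
$$
Since $\langle P+\tau,e^f\rangle=\langle P+\tau,1\rangle=2$, we also have $D=\langle P+\tau,e^f-1-f\rangle$. Now $f\ge-\log2$, so $e^f-1-f$ dominates both $f^2/4$ and $(e^{f/2}-1)^2$. Hence
$$
\langle P+\tau,f^2\rangle\le4D,\qquad\big\|\sqrt{\bar Q+\tau}-\sqrt{P+\tau}\big\|_2^2\le D.\tag{4.2}
$$
The square of $\sqrt{\bar Q+\tau}+\sqrt{P+\tau}$ is at most 8, both pointwise and in the norm $\|\cdot\|_1$. By (4.2) and the Cauchy–Schwarz inequality, $\|\widehat Q-P\|_2^2$ and $\|\widehat Q-P\|_1^2$ are at most $32D$. It remains to bound $\mathbb ED$.

Write $\widehat P-P=U+V$, where $V$ collects the terms of (2.1) with $|A|>l$. Each entry of $U$ is a sum of independent centered variables. For fixed $i$ and $J$, the variables $\zeta_{iA}(J)$ are orthogonal and independent of $Z_i$, with second moments at most $(d/g_i)^{|A|}$. Therefore $\mathbb E\,U(J,b)^2\le CP(J,b)\sum_iw_i^2p_i^{-l}$, and
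$$
\Theta:=\Big\langle U^2,\frac1{P+\tau}\Big\rangle\qquad\text{satisfies}\qquad\mathbb E\Theta\le CL\sum_iw_i^2p_i^{-l}.
$$
Let $\Gamma=\sup_Q|\langle V,\log(Q+\tau)\rangle|$. By (4.1) and (4.2), $D\le2\sqrt{\Theta D}+2\Gamma$, whence
$$
D\le4\Theta+4\Gamma .
$$

If $l=k$, then $V=0$ and we are done. Otherwise we use the expansion
$$
\log(Q+\tau)=\log(1+\tau)-\sum_{t\ge1}\frac{(1-Q)^t}{t(1+\tau)^t}.
$$
The constant term does not contribute to $\Gamma$, because $\sum_j\zeta_{it}(j)=0$ implies $\langle V,1\rangle=0$. Next, $(1-Q(J,b))^t$ is the probability that $t$ independent draws from $Q$ all avoid the cell $(J,b)$. Whatever $Q$ is, the array $(1-Q)^t$ is therefore a convex combination of the arrays
$$
h(J,b)=\prod_{s=1}^t\mathbf 1_{\{z^s_J\ne b\}},\qquad(z^1,\dots,z^t)\in\mathcal Z^t .
$$
There are at most $|\mathcal Z|^t$ of them. Lemma 6.1 gives
$$
\mathbb E\Gamma\le C\sum_{t\ge1}\frac{\sqrt{t\Lambda\alpha}+t\Lambda\beta}{t(1+\tau)^t}.
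$$
Finally, $\sum_t(1+\tau)^{-t}=L$, and splitting the sum at $t=L$ gives $\sum_tt^{-1/2}(1+\tau)^{-t}\le3\sqrt L$. This completes the proof. $\square$

**Proof of Theorem 4.1, upper bound.** Let $\varepsilon=\ell_n\varepsilon_n$. We may assume that $\varepsilon<1$. Then $N:=N(\varepsilon)\ge N(\varepsilon_n)=\varepsilon_n^{-\kappa-2}$. Work in case (a). Since $\log(2q)\le C\ell_n^{\kappa+2}$,
$$
\frac{L\log(2q)}N\le C\varepsilon^2.\tag{4.3}
$$
Take $w_i=v_i/N$, where $v_i=v(r_i,\varepsilon)$. Let $l$ be the integer of Fact 3.1, replaced by $m$ if it exceeds $m$. Then $v_i\le p_i^l$, so that $\sum_iw_i^2p_i^{-l}\le1/N$. If $l<m$, we also have $v_i\le\varepsilon^2r_i^{l+1}/d$ and $v_i\le r_i/d$. Hence $\alpha\le\varepsilon^2/(dN)$ and $\beta\le1/(dN)$. Proposition 4.1 and (4.3) yield
$$
\mathbb E\|\widehat Q-P\|_1^2\le C\Big\{\frac{L\log(2q)}N+\varepsilon\sqrt{\frac{L\log(2q)}N}\Big\}\le C\varepsilon^2 .
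$$
We conclude by Fact 2.1, with $\widehat T$ the table of $\widehat Q$. $\square$

**Proof of Theorem 4.1, lower bound.** We may assume that all the $Y_i$ are observed. Let $\varepsilon=\varepsilon_n$ and $\delta=c_0\varepsilon$, where $c_0\le1/3$ is a small constant. Let $\nu=1$ if $\kappa=0$, and $\nu=\lceil1/\varepsilon\rceil$ if $\kappa=m$. Thus $\nu^{-m}\le\varepsilon^\kappa$.

*Step 1: a random population.* Put $d_0=\lfloor d/m\rfloor$ and $D_t=\min(d_0,\lfloor K_t\rfloor)$, so that $K_t/(2m)\le D_t\le K_t$. Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_m\subset[d]$. For $t<m$, block $\mathcal B_t$ consists of $D_t$ groups of $\lfloor d_0/D_t\rfloor$ items. Block $\mathcal B_m$ has $d_0$ items. Every block has at least $d/(4m)$ items.

Apply Lemma 6.2 with $k=m-1$, and note that $\Delta=D_1\cdots D_{m-1}\le\varepsilon^{-2}$. For $j\in\mathcal B_m$ and $u\in[\nu]^m$, let $F_{j,u}$ be independent copies of the random function of that lemma, with coefficients $\theta_{j,u,a}$. If $c_0$ is small enough, then $|\delta F_{j,u}|\le1/2$.

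Given these functions, a user is generated as follows. Draw independently and uniformly
$$
y\in\{\pm1\},\qquad u\in[\nu]^m,\qquad\sigma=(\sigma^1,\dots,\sigma^{m-1})\in\prod_{t<m}\{\pm1\}^{D_t}.
$$
An item $j$ in group $a_t$ of block $t<m$ receives the sign $s_j=\sigma^t_{a_t}$. The items $j\in\mathcal B_m$ receive conditionally independent signs $s_j$ with means $\delta yF_{j,u}(\sigma)$. The ratings are
$$
Y=\frac{1+y}2,\qquad X_j=\frac{4u_t-3+s_j}{4\nu-2}\quad\text{for }j\in\mathcal B_t,
$$
and $X_j=0$ outside the blocks. Thus $X_j$ encodes the pair $(u_t,s_j)$ on a grid of mesh $1/(2\nu-1)\ge\varepsilon/3$.

*Step 2: the regression functions.* Let $|S|=m$. If $S$ misses $\mathcal B_m$, then $\mathbf X_S$ is independent of $y$. If $S$ misses $\mathcal B_t$ for some $t<m$, then changing $(y,\sigma^t)$ into $(-y,-\sigma^t)$ preserves the joint distribution and leaves $\mathbf X_S$ unchanged. In both cases $\eta(S,\cdot)=1/2$.

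Otherwise $S$ has exactly one item in each block, and we call it *transversal*. Let $j$ be its item in $\mathcal B_m$, and let $a=(a_1,\dots,a_{m-1})$ list the groups of its other items. The conditional mean of $F_{j,u}$ given $(\sigma^t_{a_t})_{t<m}$ is odd in each of these signs, so it equals $\theta_{j,u,a}\prod_t\sigma^t_{a_t}$. Hence
$$
\mathbb P(y,s_S\mid u)=2^{-m-1}\Big(1+\delta\,\theta_{j,u,a}\,y\prod_{j'\in S}s_{j'}\Big).\tag{4.4}
$$
It follows that $(u,s_S)$ is uniform, and that
$$
\eta(S,\mathbf X_S)=\frac12+\frac\delta2\,\theta_{j,u,a}\prod_{j'\in S}s_{j'}.\tag{4.5}
$$
This function oscillates by $\delta\le\varepsilon/3$. It is therefore 1-Lipschitz on the grid, and it extends to a 1-Lipschitz function on $[0,1]^m$. When $\kappa=0$, all the ratings are 0 or 1. In both cases the population belongs to $\mathcal P_\kappa$.

*Step 3: the information in the database.* Fix $(j,u)$. Let $\mathcal D$ consist of the database, the vector $u^{(i)}\in[\nu]^m$ of each user, and all the functions other than $F_{j,u}$. The mutual information $I(F_{j,u};\mathcal D)$ is at most the expected Kullback–Leibler divergence from the law of the observations to their law when $F_{j,u}$ is replaced by 0. This divergence is a sum over users.

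For user $i$, condition on everything observed about that user except the sign of item $j$. The law of these variables does not involve $F_{j,u}$. Neither does the conditional density $\rho$ of the user's $\sigma$ with respect to the uniform distribution. Moreover $\rho\le3^{r_i}$. Indeed, each observed sign of a block $t<m$ at most doubles the density, and each observed sign of $\mathcal B_m$ contributes a likelihood factor in $[1/2,3/2]$.

The sign of item $j$ matters only if $j\in M_i$ and $u^{(i)}=u$, an event of probability $p_i\nu^{-m}$. Its conditional mean is then $\pm\delta\int F_{j,u}\rho$. The divergence from a sign of mean $x$ to a uniform sign is at most $x^2$. Averaging over $F_{j,u}$ by Lemma 6.2 (iii), we obtain
$$
I(F_{j,u};\mathcal D)\le C\delta^2\nu^{-m}\Delta\sum_{i=1}^np_i\prod_{t<m}\min\Big(1,\frac{r_i}{D_t}\Big)\le Cc_0^2\,\Delta\,\varepsilon^{\kappa+2}N(\varepsilon)\le\frac\Delta8
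$$
for $c_0$ small enough.

*Step 4: conclusion.* The mask $M$ is transversal with probability at least $(4m)^{-m}$. On this event, $(M,\mathbf X_M)$ is described by $j$, $u$, $a$, the signs $s_M$ and the positions of the items within their groups. These variables are uniform, and independent of each other, of the functions and of the database.

Fix all of them except $a$. Inverting (4.5) turns any $\eta_n$ into estimates $\widehat\theta_a$ with $|\eta_n-\eta|=\frac\delta2|\widehat\theta_a-\theta_{j,u,a}|$. By Step 3 and Lemma 6.3, the expected error averaged over $a$ is at least $\delta/4$. Hence $R_n^\star\ge(4m)^{-m}\delta/4$. $\square$

**Proof of Theorem 4.2.** Let $\varepsilon$ be the minimum in the statement. Use the same construction with all $D_t=1$ and $F_{j,u}=\theta_{j,u}\sigma^1\cdots\sigma^{m-1}$, where the $\theta_{j,u}$ are independent uniform signs.

Let $S$ be transversal. By (4.4), every proper subvector of $(y,s_S)$ is uniform given $u$. The data available to $\eta_n(S,\cdot)$ therefore depend on $\theta_{j,u}$ only through users with $i\in\mathcal R_n$, $S\subset M_i$ and $u^{(i)}=u$. As $\mathbb P(S\subset M_i)\le p_i^m$, their information about $\theta_{j,u}$ is at most
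$$
\delta^2\nu^{-m}\sum_{i\in\mathcal R_n}p_i^m\le c_0^2\le1/8 .
$$
Step 4 then applies with $\Delta=1$. $\square$

## 5 Rarely rated items and consistency

When few users have rated the item of interest, the others still inform us about the distribution of $\mathbf X$. The next theorem gives the exact limit of this help. Let
$$
\lambda_n=\sum_{i\notin\mathcal R_n,\ r_i\ge2m}p_i
$$
be the average number of ratings per item supplied by these other users, counting only those with at least $2m$ ratings.

**Theorem 5.1.** *We always have $R_n^\star\ge c\,\varepsilon_n^\circ$, and this remains true if the distribution of $\mathbf X$ is known. If $\lambda_n\ge(\varepsilon_n^\circ)^{-6(\kappa+2)}$, then*
$$
c\,\varepsilon_n^\circ\le R_n^\star\le C\,\varepsilon_n^\circ .
$$

There is no logarithm here, for either class. Since $\varepsilon^2\le\phi_m\le1$,
$$
|\mathcal R_n|^{-1/(\kappa+2)}\le\varepsilon_n^\circ\le|\mathcal R_n|^{-1/(\kappa+4)},\tag{5.1}
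$$
whatever the size of the catalog. In particular, the condition on $\lambda_n$ holds if $\lambda_n\ge|\mathcal R_n|^6$.

**Example 5.1 (cont. Example 4.1).** Let $r_i=r=pd$, let $\mathcal R_n$ be arbitrary, and assume the condition on $\lambda_n$. For $\varepsilon^{-2}\le d^{m-1}$ we have $\phi_m=v/p$, so the users outside $\mathcal R_n$ multiply the worth of each user in $\mathcal R_n$ by $1/p$. For $\varepsilon^{-2}\le r$, each user in $\mathcal R_n$ is then worth one complete observation. For $\varepsilon^{-2}\ge d^m$ we have $\phi_m=v$, and the gain disappears, however many users lie outside $\mathcal R_n$.

Together, the theorems give the exact condition for uniform consistency in a growing catalog.

**Theorem 5.2.** *Let $d$, $\mathcal R_n$ and $r_1,\dots,r_n\ge2m$ depend on $n$ in any way. Then $R_n^\star\to0$ if and only if*
$$
|\mathcal R_n|\to\infty\qquad\text{and}\qquad\frac1d\sum_{i=1}^nr_i\to\infty .
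$$

**Proof of Theorem 5.1, lower bound.** Let $\varepsilon=\varepsilon_n^\circ$, and modify the construction of section 4 as follows. All $m$ blocks are now cut into groups, $D_t$ of them in $\mathcal B_t$, and carry the signs $\sigma=(\sigma^1,\dots,\sigma^m)$. Take independent copies $F_u$, $u\in[\nu]^m$, of the function of Lemma 6.2 with $k=m$. Again $\Delta=D_1\cdots D_m\le\varepsilon^{-2}$. Draw $(u,\sigma)$ uniformly, and then draw $y$ with mean $\delta F_u(\sigma)$.

The distribution of $\mathbf X$ does not depend on the functions. By oddness, $\eta(S,\cdot)=1/2$ unless $S$ is transversal, in which case (4.5) holds with $\theta_{u,a}$. Thus the population belongs to $\mathcal P_\kappa$.

Only the signs $y_i$ with $i\in\mathcal R_n$ and $u^{(i)}=u$ involve $F_u$. Given the other observations, $y_i$ has mean $\delta\int F_u\rho$ with $\rho\le2^{r_i}$. As in Step 3,
$$
I(F_u;\mathcal D)\le Cc_0^2\Delta\,\varepsilon^{\kappa+2}N^\circ(\varepsilon)\le\Delta/8,
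$$
and Step 4 gives the result. $\square$

**Proof of Theorem 5.1, upper bound.** We may assume that $\varepsilon=\varepsilon_n^\circ<1$, so that $N^\circ(\varepsilon)=\varepsilon^{-\kappa-2}$. Put $L_0=q^m$, and let $P'$ be the distribution of $\bar{\mathbf X}$.

First compute the estimate (2.2) in case (b) from the users counted in $\lambda_n$, with weights $p_i/\lambda_n$. Call it $Q$. For $l=1$ we have $\sum_iw_i^2/p_i=1/\lambda_n$ and $\alpha,\beta\le1/(d\lambda_n)$. Proposition 4.1 gives $\mathbb E\|Q-P'\|_2^2\le C(x+\sqrt x)$, where $x=L_0^2\log(2q)/\lambda_n\le C\varepsilon^{4\kappa+8}$. Therefore, for the tables of order $2m$,
$$
L_0\,\mathbb E\|Q-P'\|_2\le C\varepsilon^2.\tag{5.2}
$$

We now condition on $Q$ and work in the Euclidean space indexed by $(J,b)\in[d]^m\times[q]^m$, with norm $|\cdot|$. Products and quotients of vectors are taken entrywise. For $z\in[q]^d$, put
$$
\gamma(J,b)=d^{-m/2}\big(Q(J,b)+1/L_0\big)^{-1/2},\qquad\psi_z(J,b)=\gamma(J,b)\mathbf 1_{\{z_J=b\}}.
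$$
Note that $\gamma^2\le L_0d^{-m}$ and $|\psi_z|^2\le L_0$. Let $\Sigma_Q$ and $\Sigma_{P'}$ be the means of $\psi_z\psi_z^\top$ under $Q$ and $P'$. The Frobenius norm of their difference is at most $L_0\|Q-P'\|_2$.

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Sigma_Q$ with eigenvalues above $\varepsilon^2$. We have $\Pi\preceq\varepsilon^{-2}\Sigma_Q$, and the diagonal entries of $\Sigma_Q$ are at most $d^{-m}$. Hence those of $\Pi$ are at most $\varepsilon^{-2}d^{-m}$.

Next form the table (2.1) in case (a) from the users in $\mathcal R_n$, with weights $w_i=\phi_m(r_i,\varepsilon)/N^\circ(\varepsilon)$. It is independent of $Q$. For $y\in\{0,1\}$, let $\widehat P_y$ and $P_y$ be the parts of $\widehat P$ and $P$ with $B=y$. Define
$$
\widehat\mu_y=\gamma\widehat P_y,\qquad\mu_y=\gamma P_y=\mathbb E\big[\mathbf 1_{\{B=y\}}\psi_{\bar{\mathbf X}}\big],\qquad\widehat T_y=(\Pi\widehat\mu_y)/\gamma .
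$$
By the Cauchy–Schwarz inequality,
$$
\|\widehat T-P\|_1\le\sqrt2\sum_y|\Pi\widehat\mu_y-\mu_y|.\tag{5.3}
$$

For a unit vector $e$ in the kernel of $\Pi$, we have $(e^\top\mu_y)^2\le e^\top\Sigma_{P'}e$. This bounds the bias:
$$
|\Pi\mu_y-\mu_y|^2\le\varepsilon^2+L_0\|Q-P'\|_2.\tag{5.4}
$$

For the variance, fix $i$, $z$ and $A\subset[m]$, and let $\xi(J,b)=\zeta_{iA}(J)\psi_z(J,b)$. On the one hand, $\mathbb E|\Pi\xi|^2\le\mathbb E|\xi|^2\le L_0(d/g_i)^{|A|}$.

On the other hand, the matrix $\mathbb E[\zeta_{iA}\zeta_{iA}^\top]$ is a tensor product. Its factors with $t\in A$ have norm $\frac d{g_i}\cdot\frac{d-g_i}{d-1}\le d/g_i$. The others are all-ones matrices, of norm $d$. Since $\psi_z$ has one nonzero entry for each $J$, this gives $\mathbb E[\xi\xi^\top]\preceq d^mg_i^{-|A|}\operatorname{diag}(\psi_z^2)$. The bound on the diagonal of $\Pi$ then yields $\mathbb E|\Pi\xi|^2\le L_0\varepsilon^{-2}g_i^{-|A|}$.

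Let $l$ be as in Fact 3.1. Using the first bound when $|A|<l$ and the second when $|A|\ge l$, we get $\mathbb E|\Pi\xi|^2\le CL_0/\phi_m(r_i,\varepsilon)$ in all cases. Different users are independent, so
$$
\mathbb E|\Pi(\widehat\mu_y-\mu_y)|^2\le CL_0\sum_{i\in\mathcal R_n}\frac{w_i^2}{\phi_m(r_i,\varepsilon)}=\frac{CL_0}{N^\circ(\varepsilon)}\le C\varepsilon^2.\tag{5.5}
$$
Inequalities (5.2)–(5.5) give $\mathbb E\|\widehat T-P\|_1\le C\varepsilon$, and Fact 2.1 concludes the proof. $\square$

**Proof of Theorem 5.2.** Let $\Lambda_n=\sum_ip_i$. Since $N\le\Lambda_n$, we have $\varepsilon_n\ge\min(1,\Lambda_n^{-1/(\kappa+2)})$. Necessity follows from this, from (5.1) and from the two lower bounds.

For sufficiency, keep $Y_i$ for only $n'=\min\{|\mathcal R_n|,\lfloor(\Lambda_n/2)^{1/6}\rfloor\}$ users of $\mathcal R_n$. For large $n$, the reduced database satisfies $\lambda_n\ge\Lambda_n-n'\ge n'^{\,6}$. Theorem 5.1 and (5.1) give $R_n^\star\le Cn'^{\,-1/(\kappa+4)}\to0$. $\square$

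**Remark 5.1.** Several questions remain open. We do not know whether the factor $\ell_n$ is needed when $\kappa=m$. We have not determined the rate for all the sets $\mathcal R_n$ that fall between Theorems 4.1 and 5.1, or for non-uniform masks. Finally, (2.2) is a concave program whose dimension is exponential in $d$, and we make no claim about computation in polynomial time.

## 6 Technical lemmas

Recall that $V$ collects the terms of (2.1) with $|A|>l$, that $\alpha=\sum_iw_i^2r_i^{-l-1}$, and that $\beta=\max_iw_i/r_i$.

**Lemma 6.1.** *Let $1\le l<k$, and let $\mathcal H$ be a finite set of arrays with entries in $[0,1]$. Then*
$$
\mathbb E\max_{h\in\mathcal H}|\langle V,h\rangle|\le C\Big\{\sqrt{\alpha\log(2|\mathcal H|)}+\beta\log(2|\mathcal H|)\Big\}.
$$

**Proof of Lemma 6.1.** Let $s\ge2$ be an integer. Let $G$ be a uniform subset of $[d]$ of size $g$, independent of random variables $W_1,\dots,W_d$. We claim that
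$$
\Big\|\frac1g\sum_{j\in G}W_j-\frac1d\sum_{j=1}^dW_j\Big\|_{L^s}\le2\min\Big(1,\sqrt{s/g}\Big)\max_j\|W_j\|_{L^s}.\tag{6.1}
$$
The bound with the factor 2 is the triangle inequality. For the other one, recall that the mean of a convex function of a sample sum can only increase when we sample with replacement (Hoeffding [10, Theorem 4]). Conditionally on the $W_j$, we may thus replace $G$ by independent uniform indices $I_1,\dots,I_g$. Symmetrization and Khintchine's inequality bound the left side of (6.1) by
$$
\frac{2\sqrt s}g\,\Big\|\sum_tW_{I_t}^2\Big\|_{L^{s/2}}^{1/2},
$$
and Minkowski's inequality proves the claim.

Now $\langle V,h\rangle=\sum_iw_i\Xi_i$, where the variables
$$
\Xi_i=\sum_{|A|>l}d^{-k}\sum_J\zeta_{iA}(J)\,h\big(J,(Z_i)_J\big)
$$
are independent and centered. Condition on $Z_i$, and apply (6.1) once for each $t\in A$. This gives $\|\Xi_i\|_{L^s}\le C\min(1,s/r_i)^{(l+1)/2}$.

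Since $(s-2)(l-1)\ge0$, we have $s(l+1)/2\ge s+l-1$. Therefore
$$
\mathbb E|\Xi_i|^s\le C^s(s/r_i)^{s+l-1}\le s!\,C^s\,r_i^{-l-1}\,r_i^{-(s-2)},
$$
where the constant has been enlarged in the last step. It follows that
$$
\sum_i\mathbb E|w_i\Xi_i|^s\le\frac{s!}2\,\alpha'\beta'^{\,s-2}\qquad(s\ge2),
$$
with $\alpha'=C\alpha$ and $\beta'=C\beta$. This is Bernstein's moment condition. The expected maximum of $H$ sums satisfying it is at most $\sqrt{2\alpha'\log H}+\beta'\log H$ (Boucheron et al. [5, Theorem 2.10 and Corollary 2.6]). We apply this to the sums $\pm\langle V,h\rangle$. $\square$

For the next lemma, let $1\le k\le m$ and let $D_1,\dots,D_k$ be positive integers with product $\Delta$. Integrals and norms refer to the uniform probability on $\Omega=\prod_{t\le k}\{\pm1\}^{D_t}$. For $a\in\prod_t[D_t]$, put $\chi_a(\sigma)=\prod_t\sigma^t_{a_t}$. More generally, $\chi_A$ is the product of the coordinates in a set $A$, and $\widehat f(A)=\int f\chi_A$. We use two forms of hypercontractivity on the discrete cube (O'Donnell [15, Chapter 9]):
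$$
\|f\|_{L^2}\le e^k\|f\|_{L^1}\quad\text{if $f$ has degree at most }k,\tag{6.2}
$$
$$
\sum_Ax^{|A|}\widehat f(A)^2\le\|f\|_{L^{1+x}}^2\quad\text{for }0\le x\le1.\tag{6.3}
$$

**Lemma 6.2.** *There is a random function $F:\Omega\to\mathbb R$, drawn from a finite set, with the following properties.*

*(i) $F$ is odd in each block $\sigma^t$, and $|F|\le(2e)^k\sqrt\Delta$.*

*(ii) The $\Delta$ coefficients $\theta_a=\int F\chi_a$ are independent uniform signs.*

*(iii) For every $r\ge1$ and every probability density $\rho\le3^r$ on $\Omega$,*
$$
\mathbb E\Big(\int F\rho\Big)^2\le C\Delta\prod_{t=1}^k\min\Big(1,\frac r{D_t}\Big).
$$

**Proof of Lemma 6.2.** Let $\vartheta=(\vartheta_a)$ be a family of signs. On the span of the $\chi_a$, the functional $f\mapsto\sum_a\vartheta_a\int f\chi_a$ is bounded by $\sqrt\Delta\|f\|_{L^2}$, hence by $e^k\sqrt\Delta\|f\|_{L^1}$ in view of (6.2). By the Hahn–Banach theorem, there is a function $H_\vartheta$ with $|H_\vartheta|\le e^k\sqrt\Delta$ and $\int H_\vartheta\chi_a=\vartheta_a$ for all $a$. Taking its odd part in each block preserves both properties, so we assume that it is odd in each block.

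Choose $\vartheta$ uniformly. Independently, let $\pi$ permute the coordinates of each block uniformly at random and multiply all the coordinates by independent uniform signs. Let $\mathsf T$ be the operator that multiplies the coefficient of $\chi_A$ by $2^{-|A|}$. It averages over independent flips of the coordinates, so it does not increase the supremum norm. Define
$$
F=2^k\,\mathsf T(H_\vartheta\circ\pi).
$$
Property (i) is clear. Property (ii) holds because, given $\pi$, the family $\theta$ is a signed permutation of $\vartheta$.

Say that $A$ has type $h=(h_1,\dots,h_k)$ if it contains $h_t$ coordinates of block $t$. By oddness, only types with all $h_t\ge1$ occur in $F$. Let $\omega_h$ be the expected sum of $\widehat H_\vartheta(A)^2$ over the sets of type $h$. By Parseval's identity, $\sum_h\omega_h\le e^{2k}\Delta$. The random signs make distinct coefficients of $F$ orthogonal, and the random permutations spread $\omega_h$ evenly over the sets of type $h$. Hence
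$$
\mathbb E\Big(\int F\rho\Big)^2=4^k\sum_h4^{-(h_1+\dots+h_k)}\,\omega_h\,\bar\rho_h,\tag{6.4}
$$
where $\bar\rho_h$ is the average of $\widehat\rho(A)^2$ over the sets of type $h$.

Fix $h$, and let $\mathcal T=\{t:h_tr\le D_t\}$. Fix also the part $A'$ of $A$ that lies in the blocks outside $\mathcal T$. Let $\rho'$ be the integral of $\rho\chi_{A'}$ over these blocks. It is a function of the blocks in $\mathcal T$, and $\widehat\rho(A)=\widehat{\rho'}(A\setminus A')$. Since $\int|\rho'|\le1$ and $|\rho'|\le3^r$, we have $\int|\rho'|^{1+1/r}\le3$.

By (6.3) with $x=1/r$, the sum of $\widehat\rho(A)^2$ over the sets $A$ of type $h$ with the given part $A'$ is at most $9\prod_{t\in\mathcal T}r^{h_t}$. Using $\binom{D_t}{h_t}\ge(D_t/h_t)^{h_t}$, we obtain
$$
\bar\rho_h\le9\prod_{t\in\mathcal T}\Big(\frac{h_tr}{D_t}\Big)^{h_t}\le9\prod_{t=1}^k\min\Big(1,\frac{h_tr}{D_t}\Big)\le9\prod_{t=1}^kh_t\min\Big(1,\frac r{D_t}\Big).
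$$
Since $h_t4^{-h_t}\le1$, inserting this in (6.4) proves (iii). $\square$

The last lemma is a standard information-theoretic form of Assouad's argument.

**Lemma 6.3.** *Let $\theta=(\theta_a)$ consist of $\Delta$ independent uniform signs, and suppose that $I(\theta;\mathcal D)\le\Delta/8$. Then any real estimates $\widehat\theta_a$ based on $\mathcal D$ satisfy $\sum_a\mathbb E|\widehat\theta_a-\theta_a|\ge\Delta/2$.*

**Proof of Lemma 6.3.** Let $x_a=\mathbb E[\theta_a\mid\mathcal D]$. By Pinsker's inequality and the independence of the signs,
$$
\frac12\sum_a\mathbb Ex_a^2\le\sum_aI(\theta_a;\mathcal D)\le I(\theta;\mathcal D)\le\frac\Delta8 .
$$
Hence $\sum_a\mathbb E|x_a|\le\Delta/2$. Given $\mathcal D$, each value of $\theta_a$ has probability at least $(1-|x_a|)/2$. Therefore $\mathbb E\big[|\widehat\theta_a-\theta_a|\,\big|\,\mathcal D\big]\ge1-|x_a|$, and the result follows. $\square$
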